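# How Similar Must a Source Be? A Transfer Threshold for Sparse Single-Index Models with Unknown Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source-data-free transfer for sparse single-index models has relied on an estimated Stein score and on source indices that nearly coincide with the target index. We ask how much similarity is needed when the score is unavailable. Let the target index be $s$-sparse, and let $\rho$ be its largest correlation with a transferred index. We assume sub-Gaussian noise, an unknown Lipschitz link that is monotone and not flat on some half-line, and an unknown smooth covariate density whose exponential tilts satisfy a Poincaré inequality. Up to a logarithmic factor, $s\,e^{C/\rho^2}$ target observations then allow a polynomial-time estimator to attain the sparse regression rate. For links with $k$ monotone pieces, $\min\{s^k,\,s\,e^{C/\rho^2}\}$ observations suffice. For small $\rho$ and dimension at least $2s^2$, no efficient statistical query algorithm does better in the worst case, apart from logarithms and the value of $C$. For $k=2$, under a bipartite planted clique conjecture, this lower bound extends to all polynomial-time estimators, up to an arbitrarily small power of $s$. The worst-case threshold of transferability is therefore $\rho\asymp(\ln s)^{-1/2}$.

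*Keywords:* transfer learning, source-data-free, Stein's score, exponential tilting, computational lower bounds

## 1 Introduction

Statistical theories of transfer learning usually call a source informative when its parameter is close to the target parameter. This is the approach of Bastani (2021) and Li, Cai and Li (2022) for linear models, and of Tian and Feng (2023) for generalized linear models.

For the single-index model (SIM), Tian (2026) lets every domain have its own unknown link and covariate law, and transfers only one estimated index from each source. The method plugs an estimated score into Stein's identity, which Yang, Balasubramanian and Liu (2017) had used with a known score. Its guarantees require the source–target contrasts to vanish faster than the target-only error. Tian identifies score estimation on a high-dimensional target domain as the bottleneck.

For Gaussian covariates, the cost of efficient estimation is governed by the generative exponent $k^\star$ of the link (Damian et al., 2024). For very sparse indices it is about $s^{k^\star}$ (Chen et al., 2026). The work closest to ours is that of Jones-McCormick, Jagannath and Sen (2025). With isotropic Gaussian covariates and a known link, they start stochastic gradient descent at a source index of correlation $\rho$. The sample size is then nearly linear in the dimension and polynomial in $1/\rho$.

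Beyond Gaussian covariates, Alquier and Biau (2013) give statistical guarantees without a polynomial running time. Dai et al. (2022) and Zarifis et al. (2024) give efficient methods for monotone links. Bruna, Pillaud-Vivien and Zweig (2023) and Young (2026) study gradient descent with a known link under symmetric, nearly Gaussian or product designs.

These results leave two questions open when the link is non-monotone and the design is unknown. Can a source that is only weakly related to the target take the place of the score? And how weak can it be?

We answer both for the regular designs and eventually monotone links of Assumptions 1 and 2 below. The table gives polynomial-time sample sizes for links with $k$ monotone pieces, ignoring logarithmic factors.

| Available information | Target sample size |
|---|---|
| True score, with average derivative bounded away from zero | $s$ suffices |
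| Standard Gaussian design and a source of correlation $\rho$ | $s\,\rho^{-2(k-1)}$ suffices (Remark 2) |
| Unknown design and a source of correlation $\rho$ | $\min\{s^k,\ s\,e^{\Theta(1/\rho^2)}\}$ (Theorems 1–3) |

The lower bound in the last row is a worst-case bound. It holds for statistical query algorithms for every $k\ge2$, and conditionally for all polynomial-time algorithms when $k=2$.

Thus any fixed positive correlation reduces the sample size from $s^k$ to $s$, whereas a correlation of $1/\ln s$ leaves the exponent $k$ unchanged. The estimator uses the source to reweight the target sample, so that the index falls on the monotone part of the link.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|v\|_{(j)}$ for the Euclidean norm of the $j$ entries of $v$ that are largest in magnitude. The operator $\mathrm{HT}_j$ keeps those entries and sets the others to zero, and $\mathrm{ST}(\cdot,\lambda)$ is soft thresholding. We put $\bar v=v/\|v\|$, with $\bar 0=e_1$. The standard normal density is $\varphi$, and $\mathrm{He}_j$ is the $j$-th Hermite polynomial. For a pair of observations, $\Delta$ denotes the difference within the pair. Positive constants $c,C$ may change from line to line. They depend only on the regularity parameter $L$, and on $k$ where it appears.

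## 2 Preliminaries

### 2.1 The Model

The target data are $n$ independent observations from
$$y=f(\alpha^\top x)+\epsilon,\qquad \mathbb E(\epsilon\mid x)=0,\qquad x\in\mathbb R^d,\tag{1}$$
where $\alpha$ is a unit vector with at most $s$ nonzero entries. The link $f$, the law of $x$ and the conditional law of $\epsilon$ are unknown. Binary and heteroscedastic responses are allowed. Our loss is $\operatorname{dist}(\beta)=\min(\|\beta-\alpha\|,\|\beta+\alpha\|)$.

The $K$ sources send unit vectors $a_1,\dots,a_K$. These are independent of the target data, and we treat them as fixed. Nothing is assumed about how they were obtained. Put
$$\rho=\max_i|a_i^\top\alpha|,\qquad \ell=\ln\{nd(K+1)\}.$$

### 2.2 Exponential Tilts

Let $x$ have density $e^{-V}$, so that its Stein score is $\nabla V$. Put $Z(\theta)=\mathbb Ee^{\theta^\top x}$. The tilt $\mathbb P_\theta$ has density $e^{\theta^\top x-V(x)}/Z(\theta)$. Tilting does not change the law of $y$ given $x$, so Model (1) continues to hold.

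### 2.3 Median of Means

We write $\mathrm{MoM}$ for the coordinatewise median of $\lceil C\ell\rceil$ block means. Consider $N\ge C\ell$ i.i.d. vectors with $O(d^k)$ coordinates, each of variance at most $\sigma^2$. By the inequalities of Chebyshev and Hoeffding, the sup-norm error of $\mathrm{MoM}$ is at most $C\sigma\sqrt{\ell/N}$ with probability at least $1-e^{-\ell}$.

## 3 Methodology

The procedure takes $s$ and $L$ as inputs. It does not need $\rho$, or the number or identity of the useful sources. We split the target sample into five folds of even size $N\asymp n$. All tuning constants depend only on $L$ (and on $k$ in Section 3.4), and are fixed in the proofs.

### 3.1 Balancing Weights

Call $\pm a_1,\dots,\pm a_K$ the *anchors*. For an anchor $a$ and an integer $R\ge1$, let
$$B=4L(R+L),\qquad \Theta=\{\theta:\|\theta\|\le B,\ \|\theta\|_1\le B^2\sqrt s\}.$$
Let $\widehat Z(\theta)$ be the average of $e^{\theta^\top x}$ over the first fold. Choose $\widehat\theta\in\Theta$ to minimize the convex function
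$$\widehat F(\theta)=\ln\widehat Z(\theta)-R\,a^\top\theta+\|\theta\|_1/\sqrt s$$
to within additive error one. Define the weights $\omega(x)=e^{\widehat\theta^\top x}/\widehat Z(\widehat\theta)$.

This is regularized maximum entropy, or entropy balancing (Dudík, Phillips and Schapire, 2007; Hainmueller, 2012), aimed at the artificial covariate mean $Ra$. Cornacchia, Mikulincer and Mossel (2025) showed that randomly shifting a Gaussian design makes a SIM easier to learn. Here the shift has to be produced from the given sample.

### 3.2 The Weighted Perceptron

Split the second fold into a constant number $T$ of batches, each consisting of disjoint pairs $(x,y),(x',y')$. Start from $\beta_0=0$ and use a fresh batch at each step:
$$\widehat g_j=\mathrm{ST}\Big(\mathrm{MoM}\big[\omega(x)\omega(x')\,\Delta y\,\Delta x\,1\{|\bar\beta_j^\top\Delta x|\le h\}\big],\ \lambda/\sqrt s\Big),\qquad \beta_{j+1}=\Pi(\beta_j+\eta\widehat g_j).$$
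Here $\Pi$ is the projection onto $\{\beta:\|\beta\|\le1,\ \|\beta\|_1\le\sqrt s\}$. The update is a pairwise-difference relative of the Isotron (Kalai and Sastry, 2009).

### 3.3 Refinement and Selection

Given a batch of size $N'$, a unit vector $\beta$ and an interval $I$, sort the observations with $\beta^\top x\in I$ by the value of $\beta^\top x$. Pair the first with the second, the third with the fourth, and so on. Following the differencing ideas of Rice (1984) and Yatchew (1997), put
$$\widehat G_I(\beta)=\frac1{N'}\sum_{\rm pairs}\Delta y\,\Delta x,\qquad \widehat W(\beta)=\frac1{N'}\sum_{\rm pairs}(\Delta y)^2,$$
where $\widehat W$ always uses $I=\mathbb R$.

Let $\tau=1/(4L)$, and let $\mathcal I$ consist of the intervals $[j\tau,(j+1)\tau]\subset[-2L,2L]$ with $j\in\mathbb Z$. Let $s_*$ be a large constant multiple of $s$. To refine a starting vector on $I\in\mathcal I$, first apply $\mathrm{HT}_{s_*}$ and normalize. Then repeat
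$$\beta\leftarrow\overline{\mathrm{HT}_{s_*}\{\beta+\eta'\widehat G_I(\beta)\}}$$
for $T'=\lceil\{N/(s_*\ell)\}^{1/4}\rceil$ rounds. The $j$-th round from the end uses $\lfloor N/(2j^2)\rfloor$ fresh observations of the third fold.

**Algorithm 1.**

1. For each anchor, each integer $1\le R\le\ln n$ and each of the responses $y$ and $-y$, compute the weights and run the perceptron.
2. With the same response, refine every $\pm\bar\beta_j$ on every $I\in\mathcal I$.
3. Among the refined vectors, return the minimizer $\widehat\alpha$ of $\widehat W(\beta)+\max_{I\in\mathcal I}\|\widehat G_I(\beta)\|_{(3s_*)}$, computed on the fourth fold.

### 3.4 Anchors from Target Moments

If $f$ is known to have at most $k$ monotone pieces, the target can supply anchors of its own. Define symmetric tensors $A_j(x)$ and $M_j$ by
$$\frac{e^{v^\top x}}{Z(v)}=\sum_{j\ge0}\frac{\langle A_j(x),v^{\otimes j}\rangle}{j!},\qquad M_j=\mathbb E\{yA_j(x)\}.$$
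The $A_j$ are the Appell polynomials of $x$, which Liu and Li (2022) used for mixtures of Poincaré distributions.

Each entry of $M_j$ is a fixed polynomial in the means of the monomials in $x$ of degree at most $j$ and of their products with $y$. For $1\le j\le k$, estimate these means by $\mathrm{MoM}$ on the fifth fold, plug them in, and soft-threshold at $C\sqrt{\ell/N}$. Flatten the result to a $d\times d^{j-1}$ matrix $\widehat M_j$. Add its left singular vectors, with both signs, to the anchors.

## 4 Theoretical Analysis

Section 4.1 gives the assumptions, Sections 4.2 and 4.3 the upper bound, and Section 4.4 the lower bounds. The proofs are in the supplement.

### 4.1 Assumptions

Fix $L\ge1$.

**Assumption 1.** The potential $V$ is twice continuously differentiable with $\nabla^2V\preceq LI$, and $\|\mathbb Ex\|\le L$. Every tilt exists and satisfies $\operatorname{Var}_\theta(g)\le L\,\mathbb E_\theta\|\nabla g\|^2$ for smooth $g$.

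A Poincaré inequality holds for strongly convex potentials (Bakry–Émery). It survives bounded perturbations of the potential (Holley–Stroock) and is preserved by products; see Bakry, Gentil and Ledoux (2014). Assumption 1 therefore covers centered densities with $L^{-1}I\preceq\nabla^2V\preceq LI$, their smooth bounded perturbations, and products of these. No symmetry, independence or log-concavity is required.

**Assumption 2.** The noise satisfies $\mathbb E(e^{z\epsilon}\mid x)\le e^{Lz^2/2}$ for all $z$. The link is $L$-Lipschitz with $|f(0)|\le L$. For some $|b|\le L$, one of the four functions $\pm f(\pm\,\cdot)$ is nondecreasing on $[b,\infty)$ and has slope at least $1/L$ on $[b,b+1/L]$.

Every nonconstant, Lipschitz, piecewise $C^1$ link with finitely many monotone pieces qualifies for some $L$. Off the half-line, the link may oscillate infinitely often. Algorithm 1 tries all signs, so in analyzing it we assume that $f$ itself has the stated monotonicity.

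### 4.2 Properties of the Intermediate Estimators

We first record that low-dimensional marginals are comparable to strongly log-concave densities, even far into their tails.

**Lemma 1.** *Under Assumption 1, $\operatorname{Cov}_\theta(x)\succeq I/(2L)$ for all $\theta$. Let $U$ have one or two orthonormal columns. The density $q$ of $U^\top x$ under $\mathbb P_\theta$ satisfies $ce^{-J}\le q\le Ce^{-J}$, where $L^{-1}I\preceq\nabla^2J\preceq2LI$ and $J$ attains its minimum value $0$ at $\mathbb E_\theta U^\top x$.*

Assumptions 1 and 2 are in force in the following propositions.

**Proposition 1.** *If $N\ge s\ell e^{CR^2}$, then with probability at least $1-2N^{-1/2}$,*
$$|\alpha^\top\mathbb E_{\widehat\theta}x-R\,a^\top\alpha|\le5L,\qquad|\ln\widehat Z(\widehat\theta)-\ln Z(\widehat\theta)|\le2.$$

The weights can thus move the index by a prescribed amount, although $\alpha$ is unknown. The next result is the key step. Once the index has moved far enough, the link acts as a monotone one, whatever the design. For independent observations from $\mathbb P_\theta$, put
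$$G_\theta(\beta)=\mathbb E_\theta\big[\Delta y\,\Delta x\,1\{|\beta^\top\Delta x|\le h\}\big].$$

**Proposition 2.** *For each $r\in(0,1)$ there are $m_*,h,c_*>0$, depending only on $L$ and $r$, with the following property. If $\alpha^\top\mathbb E_\theta x\in[m_*,m_*+11L]$, then every unit vector $\beta$ with $\operatorname{dist}(\beta)\ge r$ satisfies*
$$\alpha^\top G_\theta(\beta)-|\beta^\top G_\theta(\beta)|\ge c_*,\qquad\|G_\theta(\beta)\|\le2L^2.$$

**Proposition 3.** *Fix $r\in(0,1)$, and let the constants depend on it. Suppose $\widehat\theta$ satisfies the hypothesis of Proposition 2 and the second bound of Proposition 1. If $N\ge s\ell e^{CR^2}$, then $\min_j\operatorname{dist}(\bar\beta_j)<r$ with probability at least $1-C/n$.*

**Proposition 4.** *There is $r=r(L)>0$ with the following property. Suppose $N\ge Cs\ell$, and some starting vector in Step 2 with response $y$ lies within distance $r$ of $\alpha$. Then $\operatorname{dist}(\widehat\alpha)\le C\sqrt{s\ell/n}$ with probability at least $1-C/n$.*

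**Proposition 5.** *Suppose $f$ has at most $k$ monotone pieces and $N\ge Cs^k\ell$. With probability at least $1-C/n$, some anchor $a$ from Section 3.4 has $a^\top\alpha\ge c$.*

### 4.3 Properties of the Transfer Estimator

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $n\ge s\ell\,e^{C/\rho^2}$, then with probability at least $1-Cn^{-1/2}$,*
$$\operatorname{dist}(\widehat\alpha)\le C\sqrt{s\ell/n}.$$
*The constant depends only on $L$. The running time is polynomial in $(n,d,K)$, with an absolute exponent.*

*(ii) Suppose also that $f$ has at most $k$ monotone pieces, and add the anchors of Section 3.4. The same error bound holds whenever*
$$n\ge C\ell\min\{s^k,\ s\,e^{C/\rho^2}\},$$
*and the running time is polynomial in $(n,d^k,K)$.*

**Remark 1.** The error is the usual rate of sparse linear regression. It has no score-estimation term, and it allows $d$ to be far larger than $n$. Useless sources enter only through $\ln K$. If $K=O(\ln d)$, one may take as anchors a $1/2$-net of the unit sphere in the span of the sources. Then $\rho$ is at least half the length of the projection of $\alpha$ onto that span, so weak sources can be combined.

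### 4.4 Lower Bounds

A statistical query (SQ) algorithm adaptively submits functions $\phi(x,y)\in[0,1]$. If $p=\mathbb E\phi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ (Feldman et al., 2017). This models the accuracy of $n$ observations.

In both theorems below the link is known and the source index is exactly $e_1$.

**Theorem 2.** *For every $k\ge2$ there are constants $L,c,C$ and a smooth link $f$ with $k$ monotone pieces such that the following holds. Let $d\ge2s^2$ and $0\le\rho\le c$, and let $1\le D\le s/64$ be an integer. There is a finite family of models (1), with link $f$, standard normal noise and $e_1^\top\alpha=\rho$, that satisfy Assumptions 1 and 2 and have two further properties.*

*(i) In each model, $\mathbb Ef'(\alpha^\top x)\ge c$ and $\sup_x\|\nabla V(x)-x\|\le C$.*

*(ii) Suppose*
$$n\le c\min\{(s/D)^k,\ (s/D)\,e^{c/\rho^2}\}.$$
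*Against a suitable $\mathrm{VSTAT}(n)$ oracle, any algorithm making $N_q$ queries finds a unit vector with $|\widehat\alpha^\top\alpha|\ge1/2$ with probability at most $Cn(N_q+1)(s-1)^{-D-1}$, on average over the family.*

Taking $D=\lceil\ln s\rceil$ and comparing with Theorem 1 gives the threshold.

**Corollary 1.** *Fix $k\ge2$ and a sufficiently large $L$. Consider the models that satisfy Assumptions 1 and 2 and whose links have at most $k$ monotone pieces. Let $s\to\infty$, with $d\ge2s^2$ and with $d,K$ polynomial in $s$. Suppose $\rho\to0$ and $\rho^2\ln s\to\gamma\in[0,\infty]$, and let $n=\lceil s^\nu\rceil$.*

1. *If $\nu>\min\{k,1+C/\gamma\}$, a polynomial-time estimator is uniformly consistent.*
2. *If $\nu<\min\{k,1+c/\gamma\}$, no algorithm making polynomially many queries to $\mathrm{VSTAT}(n)$ is uniformly consistent.*

**Remark 2.** This threshold does not exist for the standard Gaussian design. There, for a unit vector $a$ with $a^\top\alpha=\rho$,
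$$\mathbb E\{y\,\mathrm{He}_{j-1}(a^\top x)(x-aa^\top x)\}=\rho^{j-1}\,\mathbb E(f\,\mathrm{He}_j)\,(\alpha-\rho a).$$
The proof of Proposition 5 shows that $|\mathbb E(f\,\mathrm{He}_j)|\ge c$ for some $1\le j\le k$. Hence $O(s\ell\rho^{-2(k-1)})$ observations produce an anchor of constant correlation. At $\rho=1/\ln s$, the sample size is $s^{1+o(1)}$ for the Gaussian design and $s^{k-o(1)}$ for the designs of Theorem 2.

To go beyond SQ algorithms, we use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3).

**Assumption 3.** Consider a bipartite graph with $d'$ left vertices and $N_1$ blocks of $N_2$ right vertices. Under the null, edges are present independently with probability $1/2$. Under the alternative, a uniformly random set of $s'$ left vertices is also joined to one uniformly random vertex of each block. Suppose $d'$ and $N_1N_2$ are polynomially related, $s'=o(\sqrt{d'})$ and $N_1=o(N_2)$. Then no polynomial-time test keeps the sum of its two error probabilities bounded below one.

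**Theorem 3.** *Let Assumption 3 hold, and let $y$ be binary with link $f(t)=\cosh t/(1+\cosh t)$. There are constants $L,c$ with the following property. Fix $\delta\in(0,1)$, let $d=s^3$, and let $\rho\in[0,c]$ and $n$ be efficiently computable functions of $s$ with*
$$n\le s^{-\delta}\min\{s^2,\ s\,e^{c/\rho^2}\}.$$
*No polynomial-time estimator returns, for all large $s$, a unit vector with $|\widehat\alpha^\top\alpha|\ge1/2$ with probability at least $2/3$ in every model satisfying Assumption 1 and $e_1^\top\alpha=\rho$.*

This link has two monotone pieces and satisfies Assumption 2, so Theorem 1 applies to the same models.

## 5 Discussions

### 5.1 What Makes a Source Useful

A source with a vanishing contrast can improve the statistical rate. A much weaker source can make the ordinary rate attainable in polynomial time.

The exponent $1/\rho^2$ has the same origin in both bounds. To move the index by a constant, one must move about $1/\rho$ along the source direction, and only a fraction $e^{-\Theta(1/\rho^2)}$ of the sample lies that far out. The upper bound uses those observations. The lower bounds construct designs that cancel the effect of every smaller movement.

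In the hard families the source does not depend on the hidden part of $\alpha$. Raw data from such a source would therefore be no more useful than its index.

### 5.2 The Value of the Score

By Theorem 2(i), the thresholded Stein estimator with the true score solves every hard instance from $O(s\ln d)$ observations, with no source. Yet any method that estimates the score and then the index by polynomially many statistical queries is subject to Theorem 2(ii). Within that model, the bottleneck noted by Tian (2026) cannot be removed by a better score estimator. One source of constant correlation does remove it.

### 5.3 Limitations

We determine the order of the threshold, but the constants $c$ and $C$ in the exponent do not match. The lower bounds are worst-case statements, and particular links or designs can be easier. Assumption 2 excludes periodic target links. The tuning constants in the proofs are conservative, and we have not studied the procedure numerically.

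## Supplement

### I Proofs of the Upper Bounds

Throughout, $t=\alpha^\top x$ and $\tau=1/(4L)$. Since $\nabla^2\ln Z(\theta)=\operatorname{Cov}_\theta(x)\preceq LI$, all unit projections of $x$ are sub-Gaussian with constant $C$.

#### I.1 Proof of Lemma 1

Tilting does not change $\nabla^2V$. Hence $q(z)e^{L\|z\|^2/2}$ is an integral of log-convex functions of $z$, and is log-convex by Hölder's inequality. It is finite almost everywhere, and so everywhere. Each $z_0$ therefore admits a vector $\xi$ with
$$q(z)\ge q(z_0)\exp\{\xi^\top(z-z_0)-L\|z-z_0\|^2/2\}\quad\text{for all }z.\tag{2}$$
Integrating over $\mathbb R^j$, where $j\in\{1,2\}$, gives
$$q(z_0)\,e^{\|\xi\|^2/(2L)}\le(L/2\pi)^{j/2}.\tag{3}$$
A density on $\mathbb R$ bounded by $A$ has variance at least $1/(12A^2)$. So (3) gives $\operatorname{Cov}_\theta(x)\succeq I/(2L)$.

By Markov's inequality, the ball of radius $2\sqrt L$ around the mean of $q$ has mass at least $1/2$. It therefore contains a point $z_0$ with $q(z_0)\ge c$. There (3) gives $\|\xi\|\le C$, and (2) shows that $q\ge c$ at the mean. Thus, for every tilt, the marginal density at its own mean lies in $[c,C]$.

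Let $J$ be the Legendre transform of the log moment generating function of $q$. The covariance bounds give the stated properties of $J$. They also show that each $z$ is the mean of some tilt of $q$. The density of that tilt at $z$ equals $q(z)e^{J(z)}$, which therefore lies in $[c,C]$. ∎

#### I.2 Proof of Proposition 1

By Lemma 1,
$$\|\theta\|^2/(4L)\le\ln Z(\theta)-\theta^\top\mathbb Ex\le L\|\theta\|^2/2.\tag{4}$$
Define $F$ as $\widehat F$ with $Z$ in place of $\widehat Z$, and let $\theta^*$ minimize $F$ over $\mathbb R^d$. From $F(\theta^*)\le F(0)=0$ we get
$$\|\theta^*\|^2/(4L)+\|\theta^*\|_1/\sqrt s\le(R+L)\|\theta^*\|,$$
so $\theta^*\in\Theta$. By (4) and Chebyshev's inequality, $\widehat Z(\theta^*)\le2Z(\theta^*)$ except with probability $e^{2LB^2}/N\le N^{-1/2}$.

Put $A=4e^{5LB^2}$. For $\theta\in\Theta$, (4) gives $Z(\theta)\ge e^{-LB}$ and
$$\mathbb E\min(e^{\theta^\top x},A)\ge Z(\theta)-Z(2\theta)/A\ge\tfrac34Z(\theta).$$
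The map $z\mapsto\min(e^z,A)$ is $A$-Lipschitz and bounded by $A$. We apply symmetrization, the contraction inequality and the bounded differences inequality. With probability at least $1-e^{-\ell}$, the average of $\min(e^{\theta^\top x},A)$ is within $CAB^2\sqrt{s\ell/N}$ of its mean, uniformly on $\Theta$. This deviation is at most $e^{-LB}/4$, so $\widehat Z\ge Z/2$ on $\Theta$.

On these two events,
$$F(\widehat\theta)-\ln2\le\widehat F(\widehat\theta)\le\widehat F(\theta^*)+1\le F(\theta^*)+1+\ln2\le F(\widehat\theta)+1+\ln2.$$
This proves the second claim and shows that $F(\widehat\theta)\le\min F+3$. Since $\|\alpha\|_1\le\sqrt s$,
$$-3\le F(\widehat\theta\pm\alpha)-F(\widehat\theta)\le\pm\alpha^\top(\mathbb E_{\widehat\theta}x-Ra)+L/2+1.$$
The first claim follows. ∎

#### I.3 Proof of Proposition 2

Constants here may depend on $r$. Let $u=\beta^\top x$, $m=\mathbb E_\theta t$ and $u_0=\mathbb E_\theta u$. The Gram matrix of $\alpha$ and $\beta$ has eigenvalues in $[r^2/2,2]$. By Lemma 1 and a linear change of variables, the density of $(t,u)$ lies between $c_1e^{-J}$ and $C_1e^{-J}$. Here $\kappa^{-1}I\preceq\nabla^2J\preceq\kappa I$ with $\kappa=4L/r^2$, and $\min J=J(m,u_0)=0$.

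Put $b_1=b+\tau$ and $b_2=b+2\tau$. For $t<t'$, Assumption 2 gives
$$\{f(t')-f(t)\}(t'-t)\ge P_+(t,t')-P_-(t,t'),$$
where
$$P_+=\frac{\tau^2}{L}\,1\{b_1\le t\le b_2,\ t'\ge t+\tau\},\qquad P_-=L\,(b-t)_+(t'-t)_+.$$
Consequently $\alpha^\top G_\theta(\beta)\ge2\int_{-h}^h\Psi(z)\,dz$, with
$$\Psi(z)=\iiint(c_1^2P_+-C_1^2P_-)\,e^{-J(t,u)-J(t',u+z)}\,dt\,dt'\,du.$$

We first bound $\Psi(0)$ for $m\ge b_2+1$. Let
$$\Phi(t,t',u)=J(t,u)+J(t',u),\qquad\psi(t)=\min_{t',u}\Phi(t,t',u).$$
The Hessian of $\Phi$ lies between $\kappa^{-1}I$ and $2\kappa I$. Hence $\psi$ is $\kappa^{-1}$-strongly convex, is minimized at $m$, and satisfies $\psi(t)\le\kappa(t-m)^2/2$. In particular,
$$\psi(b)-\psi(b_1)\ge\tau(m-b_1)/\kappa.\tag{5}$$

*The positive part.* Fix $t\in[b_1,b_2]$, and let $(t^*,u^*)$ attain $\psi(t)$. By the symmetry of $\Phi$,
$$\psi(t^*)\le\Phi(t^*,t,u^*)=\psi(t).$$
Since $\psi$ is strictly decreasing to the left of $m$, we have $t^*\ge t$. On the box $t'-t^*\in[\tau,\tau+1]$, $|u-u^*|\le1$, we therefore have $P_+=\tau^2/L$ and $\Phi\le\psi(t)+C\le\psi(b_1)+C$. Thus
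$$\iiint P_+e^{-\Phi}\ge ce^{-\psi(b_1)}.$$

*The negative part.* Let $X^*$ minimize $\Phi$ over the half-space $\{t\le b\}$. Then $\Phi(X^*)=\psi(b)$, so $X^*$ lies within $\kappa(m-b)$ of $(m,m,u_0)$. For $X=(t,t',u)$ in the half-space,
$$\Phi(X)\ge\psi(b)+\|X-X^*\|^2/(2\kappa),\qquad P_-\le C(m-b)(1+\|X-X^*\|)^2.$$
Thus $\iiint P_-e^{-\Phi}\le C(m-b)e^{-\psi(b)}$.

Combining these bounds with (5),
$$\Psi(0)\ge e^{-\psi(b_1)}\big\{c-C(m-b)e^{-\tau(m-b_1)/\kappa}\big\},$$
where $c$ and $C$ do not depend on $m$. Choose $m_*\ge L+2$ so that the braces exceed $c/2$ for all $m\ge m_*$ and $|b|\le L$. For $m\in[m_*,m_*+11L]$ the value $\psi(b_1)$ is bounded, so $\Psi(0)\ge c_2>0$.

In the same range $|\Psi'|\le C$ on $[-1,1]$, because $P_\pm$ and $\nabla J$ grow polynomially while $e^{-J}$ has Gaussian decay around $(m,u_0)$. Therefore $\alpha^\top G_\theta(\beta)\ge2c_2h$ for all sufficiently small $h$.

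The density of $u$ is bounded, so the Cauchy–Schwarz inequality gives
$$|\beta^\top G_\theta(\beta)|\le hL\,\mathbb E_\theta\big[|\Delta t|\,1\{|\Delta u|\le h\}\big]\le Ch^{3/2}.$$
A small enough $h$ proves the first claim. For a unit vector $v$, we have $|v^\top G_\theta(\beta)|\le L\,\mathbb E_\theta|\Delta t\;v^\top\Delta x|\le2L^2$, which proves the second. ∎

#### I.4 Proof of Proposition 3

Condition on the data used before step $j$. The vectors inside $\mathrm{MoM}$ have mean $g_j=\gamma_0G_{\widehat\theta}(\bar\beta_j)$, where $\gamma_0=\{Z(\widehat\theta)/\widehat Z(\widehat\theta)\}^2\in[e^{-4},e^4]$. By (4), $\mathbb E\omega^4\le Ce^{8LB^2}$. The Cauchy–Schwarz inequality then bounds each coordinate variance by $Ce^{8LB^2}$.

Take $\lambda=e^{-4}c_*/8$. With probability at least $1-Te^{-\ell}$, all $\mathrm{MoM}$ errors are at most $\lambda/\sqrt s$. On this event, soft thresholding gives
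$$\|\widehat g_j\|\le\|g_j\|\le C_0:=2e^4L^2,\qquad\|\widehat g_j-g_j\|_\infty\le2\lambda/\sqrt s.$$
Suppose $\operatorname{dist}(\bar\beta_j)\ge r$. Since $\|\beta_j\|\le1$ and $\|\alpha-\beta_j\|_1\le2\sqrt s$, Proposition 2 gives
$$\widehat g_j^\top(\alpha-\beta_j)\ge e^{-4}c_*-4\lambda=4\lambda.$$
The set onto which $\Pi$ projects is convex and contains $\alpha$. With $\eta=4\lambda/C_0^2$, it follows that
$$\|\beta_{j+1}-\alpha\|^2\le\|\beta_j-\alpha\|^2-16\lambda^2/C_0^2.$$
As $\|\beta_0-\alpha\|=1$, this cannot hold at all of $T>C_0^2/(16\lambda^2)$ steps. ∎

#### I.5 Proof of Proposition 4

Choose $I_0\in\mathcal I$ whose $\tau$-neighborhood lies in $[b,b+4\tau]$.

**Lemma 2.** *There is $r_0\in(0,1)$ with the following property. Fix a unit vector $\beta$ with at most $s_*$ nonzero entries. Take a batch of size $N'\ge Cs_*\ell$, and put $\zeta=\sqrt{s_*\ell/N'}$ and $W_0=\sum_i\epsilon_i^2/N'$. With probability at least $1-Ce^{-3\ell}$:*

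*(a) $\|\widehat G_I(\beta)\|_{(3s_*)}\le C\{\operatorname{dist}(\beta)+\zeta\}$ for all $I\in\mathcal I$.*

*(b) If $\delta=\alpha-\beta$ has $\|\delta\|\le r_0$, then $\delta^\top\widehat G_{I_0}(\beta)\ge c\|\delta\|^2-C\zeta\|\delta\|$. If instead $\delta=-\alpha-\beta$ has $\|\delta\|\le r_0$, the same bound holds for $-\widehat G_{-I_0}(\beta)$.*

*(c) For even $N'$,*
$$c\,1\{\operatorname{dist}(\beta)>r_0\}-C\zeta\le\widehat W(\beta)-W_0\le C\{\operatorname{dist}(\beta)^2+\zeta\}.$$

*Proof.* We treat the case $\|\alpha-\beta\|=\operatorname{dist}(\beta)$. The other case is identical after replacing $(\alpha,f)$ by $(-\alpha,f(-\,\cdot))$, which reflects $I_0$ and reverses the slope there. Let $u=\beta^\top x$.

*A counting fact.* Let $z$ be another projection of $x$. Suppose $(u,z)$ has density at least $c$ on $I'\times(E_1\cup E_2)$, where $I'\subset I$, $E_1$ and $E_2$ are intervals of length at least $c$. Then, except with probability $2e^{-cN'}$, at least $cN'$ pairs have one value of $z$ in $E_1$ and the other in $E_2$.

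Indeed, Chernoff's bound puts at least $cN'$ observations in $I'$, and these are consecutive in the sorted order. Given all the $u_i$, the pairs are independent. The density of $u$ is bounded, so each pair inside $I'$ qualifies with probability at least $c$. A second Chernoff bound proves the fact.

*(a)* Write $\Delta f=\varsigma\,\Delta t$ with $|\varsigma|\le L$, and note that $\Delta t=\delta^\top\Delta x+\Delta u$. Then
$$N'\widehat G_I(\beta)=\sum\varsigma\,(\delta^\top\Delta x)\Delta x+\sum\varsigma\,\Delta u\,\Delta x+\sum\Delta\epsilon\,\Delta x.\tag{6}$$
Bernstein's inequality and a net of size $e^{Cs_*\ell}$ give $\sum_i(v^\top x_i)^2\le CN'$ for all $3s_*$-sparse unit vectors $v$. Sorting gives $\sum(\Delta u)^2\le|I|^2\le1$. By Cauchy–Schwarz, the first two sums in (6) have $\|\cdot\|_{(3s_*)}$-norm at most $CN'\|\delta\|$ and $C\sqrt{N'}$. Given the covariates, the third sum is centered and sub-Gaussian, and the same net bounds its norm by $CN'\zeta$.

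*(b)* The last two sums in (6) contribute at most $CN'\zeta\|\delta\|$ to the inner product with $\delta$. If both members of a pair have $|\delta^\top x|\le\tau$, then both indices lie in $[b,b+4\tau]$ and $\varsigma\ge1/L$. Hence
$$\sum\varsigma(\delta^\top\Delta x)^2\ge L^{-1}\sum(\delta^\top\Delta x)^2-8L\|\delta\|^2\sum_i(\bar\delta^\top x_i)^2\,1\{|\bar\delta^\top x_i|>\tau/r_0\}.$$
By Bernstein's inequality, the last sum is at most $CN'(e^{-c/r_0^2}+\zeta)$.

Let $v$ be the unit vector along the component of $\delta$ orthogonal to $\beta$. Since $\beta^\top\delta=-\|\delta\|^2/2$,
$$(\delta^\top\Delta x)^2\ge\|\delta\|^2\{(v^\top\Delta x)^2/4-(\Delta u)^2\}.$$
By Lemma 1, the counting fact applies with $z=v^\top x$, $I'=I_0$, $E_1=[0,1]$ and $E_2=[2,3]$. It gives $\sum(v^\top\Delta x)^2\ge cN'$, with $c$ independent of $r_0$. Taking $r_0$ and $\zeta$ small proves (b).

*(c)* We have
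$$N'(\widehat W-W_0)=\sum(\Delta f)^2+2\sum\Delta f\,\Delta\epsilon-2\sum\epsilon\epsilon'.$$
Given the covariates, the last two sums have independent centered terms. Since $\sum(\Delta f)^2\le CN'$, sub-Gaussian and Bernstein bounds show that both are at most $CN'\zeta$ in absolute value. Moreover,
$$\sum(\Delta f)^2\le CN'\|\delta\|^2+C(\max_iu_i-\min_iu_i)^2\le CN'\|\delta\|^2+C\ell.$$
If $\operatorname{dist}(\beta)>r_0$, Lemma 1 lets us apply the counting fact with $z=t$, $I'=[0,1]$, $E_1=[b,b+\tau]$ and $E_2=[b+3\tau,b+4\tau]$. This gives $\sum(\Delta f)^2\ge cN'$. ∎

*Refinement.* We use two deterministic inequalities. The first is of the type used by Jain, Tewari and Kar (2014):
$$\|\mathrm{HT}_{s_*}(z)-\alpha\|\le\Big(1+\sqrt{\tfrac{s}{s_*-s}}\Big)\|z-\alpha\|,\qquad\|\bar z-\alpha\|^2\le\frac{\|z-\alpha\|^2}{\|z\|}.\tag{7}$$
For the first, let $E$ be the discarded part of the support of $\alpha$. The left side is at most $\|z-\alpha\|+\|z_E\|$. If $E$ is nonempty, at least $s_*-s$ retained entries lie outside the support of $\alpha$, and each is at least as large in magnitude as every entry of $z_E$. So $\|z_E\|^2\le s\|z-\alpha\|^2/(s_*-s)$. The second inequality follows from $\|z-\alpha\|^2=(\|z\|-1)^2+\|z\|\,\|\bar z-\alpha\|^2$.

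Consider one round on $I_0$, with $\delta=\alpha-\beta$ and $\|\delta\|\le r_0$. Let $z$ be the restriction of $\beta+\eta'\widehat G_{I_0}(\beta)$ to the union of the supports of $\alpha$, $\beta$ and the next iterate $\beta^+$. This union has at most $3s_*$ elements, and the restriction does not change the result of thresholding. For a small constant $\eta'$, Lemma 2(a,b) gives
$$\|z-\alpha\|^2\le\|\delta\|^2-2\eta'\delta^\top\widehat G_{I_0}+\eta'^2\|\widehat G_{I_0}\|_{(3s_*)}^2\le(1-2c_3)\|\delta\|^2+C\zeta^2,$$
where $c_3\in(0,1/2)$ does not depend on $s_*/s$. Choose $s_*/s\ge2$ large, and then choose $r_1\le r_0$ and $\zeta/r_1$ small. By (7), whenever $\|\delta\|\le r_1$,
$$\|\beta^+-\alpha\|^2\le(1-c_3)\|\delta\|^2+C\zeta^2\le r_1^2.$$

Take $r=r_1/4$, so that the thresholded and normalized starting vector is within $r_1$ of $\alpha$. Every batch has size at least $c\sqrt{Ns_*\ell}$, so $\zeta$ is small enough in all rounds. The final squared error is at most
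$$(1-c_3)^{T'}+C\sum_{j\ge1}(1-c_3)^{j-1}j^2\,\frac{s_*\ell}N\le\frac{Cs\ell}n.$$

*Selection.* There are at most $Ce^\ell$ refined vectors, and they are independent of the fourth fold. So Lemma 2 holds for all of them simultaneously. By (a) and (c), the vector just constructed has criterion at most $W_0+C\zeta$, and hence so does $\widehat\alpha$. Part (c) then forces $\operatorname{dist}(\widehat\alpha)\le r_0$ and $\max_I\|\widehat G_I(\widehat\alpha)\|_{(3s_*)}\le C\zeta$. Part (b) now gives $\operatorname{dist}(\widehat\alpha)\le C\zeta$. ∎

#### I.6 Proof of Proposition 5

The function $f-\mathbb Ey$ changes sign at most $k$ times. So there is a polynomial $P$ of degree at most $k$, with unit coefficient vector, such that $P\cdot(f-\mathbb Ey)\ge0$ everywhere. On $[b,b+4\tau]$ the density of $t$ is at least $c$, and $|f(t)-\mathbb Ey|\ge|t-t_0|/L$ for some $t_0$ in that interval. Compactness in $(P,b,t_0)$ gives $\operatorname{Cov}\{y,P(t)\}\ge c$.

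The generating function shows that $\mathbb EA_j=0$ for $j\ge1$ and that
$$P(t)=\sum_{j=0}^k\frac{\mathbb EP^{(j)}(t)}{j!}\langle A_j(x),\alpha^{\otimes j}\rangle.$$
The coefficients are bounded, so $|\langle M_j,\alpha^{\otimes j}\rangle|\ge c$ for some $1\le j\le k$.

For a symmetric tensor $S$ with slices $S_i$, we have $\partial_i\langle A_j,S\rangle=j\langle A_{j-1},S_i\rangle$. Iterating the Poincaré inequality gives $\mathbb E\langle A_j,S\rangle^2\le L^j(j!)^2\|S\|^2$. Taking $S=M_j$ yields $\|M_j\|^2=\mathbb E\{y\langle A_j,M_j\rangle\}\le C\|M_j\|$.

With probability at least $1-C/n$, the plug-in tensor has entrywise error below the threshold. Then $\|\widehat M_j\|\le\|M_j\|\le C$ and
$$|\langle\widehat M_j-M_j,\alpha^{\otimes j}\rangle|\le Cs^{j/2}\sqrt{\ell/N}\le c/2.$$
Therefore
$$c^2/4\le\|\widehat M_j^\top\alpha\|^2\le\|\widehat M_j\|^2\max_a(a^\top\alpha)^2,$$
where $a$ runs over the left singular vectors. ∎

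#### I.7 Proof of Theorem 1

Take $r$ from Proposition 4 and $m_*$ from Proposition 2. Choose an anchor with $a^\top\alpha=\rho$, and an integer $R$ with $R\rho\in[m_*+5L,m_*+5L+1]$. Then $R\le C/\rho\le\ln n$. Propositions 1, 3 and 4, applied in turn, give the error bound in (i). For (ii), Proposition 5 supplies an anchor of constant correlation when $n\ge Cs^k\ell$.

Except with probability $C/n$, all covariates have norm at most $nd$. On this event $\widehat F$ has a polynomial Lipschitz constant, so a fixed polynomial number of projected subgradient steps computes $\widehat\theta$. The remaining operations are sorting, thresholding, projection onto an intersection of two balls, and singular value decomposition. ∎

### II Proofs of the Lower Bounds

Put $\sigma=\sqrt{1-\rho^2}$. For a unit vector $v\perp e_1$ with $s-1$ nonzero entries, let
$$\alpha=\rho e_1+\sigma v,\qquad u=x_1,\qquad w=v^\top x,\qquad m=\rho u,\qquad t=m+\sigma w.$$
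In both constructions $u$ is standard normal. The component of $x$ orthogonal to $e_1$ and $v$ is standard normal and independent of $(u,w,y)$. We take $\rho\le1/4$, so that $|\widehat\alpha^\top\alpha|\ge1/2$ implies $|\widehat\alpha^\top v|\ge1/4$.

#### II.1 Proof of Theorem 2

We hide a direction by matching Gaussian moments, as do Diakonikolas, Kane and Stewart (2017). Damian et al. (2024) use quadrature nodes to build hard links for the Gaussian design. Our construction must, in addition, match moments for a whole interval of shifts $m$ with a single link.

*Step 1: the link.* Let $z_1<\dots<z_k$ and $\pi_i>0$ be the Gauss–Hermite nodes and weights for $N(0,1)$. Put $\lambda_1=\pi_1/4$, put $\lambda_i=(-1)^{i-1}$ for $i\ge2$, and let $t_i(z)=z_i+\lambda_iz$.

Let $\pi_i(z;m,\sigma)$ be the $N(m,\sigma^2)$-mean of the $i$-th Lagrange polynomial for the nodes $t_1(z),\dots,t_k(z)$. These weights reproduce the moments of $N(m,\sigma^2)$ of order less than $k$. They are smooth, and equal $\pi_i$ at $(z,m,\sigma)=(0,0,1)$. Choose $b_0>0$ so that the intervals $t_i([-3b_0,3b_0])$ are disjoint, and so that $\pi_i(z;m,\sigma)\ge\pi_i/2$ whenever $|z|,|m|,|\sigma-1|\le3b_0$.

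Let $g$ be smooth, equal to $-1$ to the left of $-b_0$ and to $1$ to the right of $b_0$, with $g'>0$ in between. Define $f(t_i(z))=g(z)$ for $|z|\le3b_0$, and let $f$ be locally constant elsewhere. The signs of the $\lambda_i$ alternate, so $f$ is smooth and has $k$ monotone pieces.

*Step 2: the law of the index.* Let $\psi$ be a smooth probability density that is positive exactly on $(-3b_0,3b_0)$. Draw $z\sim\psi$, and then choose $t_i(z)$ with probability $\pi_i(z;m,\sigma)$. The resulting density $q^0$ is smooth, with
$$q^0(t_i(z))=\psi(z)\,\pi_i(z;m,\sigma)/|\lambda_i|.$$
Write $\varphi_{m,\sigma}$ for the $N(m,\sigma^2)$ density. Since $f(t_i(z))=g(z)$ for every $i$, the density $q=q^0$ satisfies
$$\int P\cdot(\phi\circ f)\,q=\int P\varphi_{m,\sigma}\cdot\int(\phi\circ f)\,q\tag{8}$$
for all bounded $\phi$ and all polynomials $P$ of degree less than $k$. Moreover,
$$\int f'q^0=\int g'\psi\sum_i\frac{\pi_i(z;m,\sigma)}{\lambda_i}\,dz\ge\int g'\psi>0,\tag{9}$$
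because the first term of the sum is at least $2$ and the others total at least $-1$.

We now make the density positive everywhere. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes on $\bigcup_it_i([-b_0,b_0])$ and equals one outside $E=\bigcup_it_i([-2b_0,2b_0])$. For each sign, fix a smooth nonnegative bump supported in $t_1(\pm[b_0,2b_0])$, where $f=\pm1$. Multiply it by the polynomial of degree less than $k$ for which the product $r_\pm$ has the same moments of order less than $k$ as $\chi\varphi_{m,\sigma}1\{f=\pm1\}$. This polynomial exists and is smooth in $(m,\sigma)$, since the moment matrix of the bump is invertible. Put
$$q_{m,\sigma}=q^0+\eta_0(\chi\varphi_{m,\sigma}-r_+-r_-).$$
The added term changes neither side of (8), and it vanishes wherever $f'\ne0$. Since $q^0\ge c$ on $E$, a small constant $\eta_0$ makes $q_{m,\sigma}$ a positive density satisfying (8) and (9). Outside a compact set it equals $\eta_0\varphi_{m,\sigma}$.

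*Step 3: the design.* Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-b_0,b_0]$ and to zero outside $[-2b_0,2b_0]$. Give $x$ the standard normal density multiplied by
$$H(m,t)=1-\chi_0(m)+\chi_0(m)\,q_{m,\sigma}(t)/\varphi_{m,\sigma}(t),$$
and let $y=f(t)+N(0,1)$. Call the joint law $\mathbb P^v$.

The function $\ln H$ and its first two derivatives are bounded, uniformly for small $\rho$. This gives the bounds on $\nabla V-x$, $\nabla^2V$ and $\mathbb Ex$. The Holley–Stroock principle gives the Poincaré inequality for every tilt.

When $|m|\le b_0$, the density of $t$ given $u$ is $q_{m,\sigma}$. The complementary event has probability at most $2e^{-b_0^2/(2\rho^2)}$. Thus (9) proves (i) for small $\rho$.

*Step 4: pairwise correlations.* The law of $(u,y)$ does not depend on $v$. Let $\mathbb P^0$ keep that law and make $(x_2,\dots,x_d)$ an independent standard normal vector. With $h_j=\mathrm{He}_j/\sqrt{j!}$,
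$$\Lambda_v:=\frac{d\mathbb P^v}{d\mathbb P^0}=\sum_{j\ge0}\zeta_j(u,y)h_j(w),\qquad\zeta_j=\mathbb E^v\{h_j(w)\mid u,y\}.$$
Since $|f|\le1$,
$$\sum_j\mathbb E(\zeta_j^2\mid u)=\iint H\,\varphi\{y-f(t)\}\,p(w\mid u,y)\,dw\,dy\le C\int\sup_{|z|\le1}\varphi(y-z)\,dy\le C.$$
Apply (8) with $\phi=\varphi(y-\cdot)$. It shows that $\zeta_1=\dots=\zeta_{k-1}=0$ when $|m|\le b_0$.

Take a prime $Q\in[s-1,2(s-1)]$, and index $(s-1)Q$ of the coordinates $2,\dots,d$ by $\{1,\dots,s-1\}\times\mathbb F_Q$. Let $v$ range over the normalized indicators of the graphs of polynomials over $\mathbb F_Q$ of degree at most $D$. There are $Q^{D+1}$ such vectors, and distinct ones satisfy $0\le v^\top v'\le D/(s-1)\le1/32$. In $L^2(\mathbb P^0)$ we have $\|\Lambda_v-1\|^2\le C$ and, for $v\ne v'$,
$$0\le\langle\Lambda_v-1,\Lambda_{v'}-1\rangle=\sum_{j\ge1}(v^\top v')^j\,\mathbb E\zeta_j^2\le C\Big\{\Big(\frac Ds\Big)^k+\frac Ds\,e^{-b_0^2/(2\rho^2)}\Big\}\le\frac1{4n}.$$

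*Step 5: counting queries.* This step follows Feldman et al. (2017). The oracle answers a query $\phi$ by $p_0=\mathbb E^0\phi$ whenever that answer is valid. Suppose it is invalid for $v$, and put $p=\mathbb E^v\phi$. Then
$$\operatorname{Var}^0(\phi)\le p_0(1-p_0)\le p(1-p)+|p-p_0|\le2n(p-p_0)^2.$$
Also $p-p_0=\langle\phi-p_0,\Lambda_v-1\rangle\neq0$, so $\operatorname{Var}^0(\phi)>0$. Suppose this happens for $J$ vectors $v$. Summing with the appropriate signs and applying Cauchy–Schwarz gives
$$J^2/(2n)\le CJ+J^2/(4n),$$
so $J\le4Cn$.

Fix the random seed of the algorithm. For all but $4CnN_q$ vectors $v$, it receives only the answers $p_0$ and returns the same $\widehat\alpha$. If $J'$ vectors satisfy $|\widehat\alpha^\top v|\ge1/4$, the same argument in $\mathbb R^d$ gives $J'^2/16\le J'+J'^2/32$, so $J'\le32$. The average success probability is therefore at most $(4CnN_q+32)/Q^{D+1}$. ∎

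#### II.2 Proof of Theorem 3

*Step 1: the models.* Let $\nu_+$ put mass $1/3$ at $2$ and mass $2/3$ at $-1$, and let $\nu_-$ be its reflection. Both have mean zero. Define
$$S_\pm(m)=\int\{\xi\cosh(m+\sigma\xi)+\sigma\sinh(m+\sigma\xi)\}\,d\nu_\pm(\xi).$$
At $(m,\sigma)=(0,1)$ we have $S_+=-S_-=(2\cosh2+\sinh2-2e)/3>0$. Near that point, the solution $\pi(m)$ of $\pi S_++(1-\pi)S_-=0$ is therefore smooth and close to $1/2$. Using a cutoff, extend it from some interval $|m|\le b_0$ to a function $\pi:\mathbb R\to[1/4,3/4]$ whose first two derivatives are bounded, uniformly for small $\rho$. Put $\nu_m=\pi(m)\nu_++\{1-\pi(m)\}\nu_-$.

Given $u$, let $(w,y)\in\mathbb R\times\{0,1\}$ have density
$$\frac{\cosh(m+\sigma w)^y}{Z_m}\int\varphi(w-\xi)\,d\nu_m(\xi),\qquad Z_m=1+e^{\sigma^2/2}\int\cosh(m+\sigma\xi)\,d\nu_m(\xi).$$
The odds of $y=1$ given $x$ equal $\cosh t$, as required.

Up to a constant, the potential is $\|x\|^2/2+U(u,w)$, where
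$$U=\ln Z_m-\ln\{1+\cosh(m+\sigma w)\}-\ln\int e^{\xi w-\xi^2/2}\,d\nu_m(\xi).$$
Each term is the logarithm of a finite sum of exponentials whose exponents have bounded first and second derivatives. So $U$ has bounded gradient and Hessian. This bounds $\nabla^2V$, and it bounds $\mathbb Ex$ because $\mathbb E\nabla V=0$. Convolving $U$ with a sufficiently wide Gaussian on $\mathbb R^2$ writes it as a bounded function plus a function whose Hessian has norm at most $1/2$. The Bakry–Émery and Holley–Stroock criteria then give Assumption 1.

Next, note the identity
$$\varphi(w-\xi)e^{\pm(m+\sigma w)}=e^{\sigma^2/2\pm(m+\sigma\xi)}\varphi(w-\xi\mp\sigma).$$
It shows that the law of $w$ given $(u,y)$ is $\nu_{u,y}*N(0,1)$, for an explicit finitely supported law $\nu_{u,y}$ on $[-3,3]$. The law $\nu_{u,0}=\nu_m$ has mean zero. The mean of $\nu_{u,1}$ is proportional to $\pi S_++(1-\pi)S_-$. Hence both have mean zero whenever $|\rho u|\le b_0$.

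*Step 2: from graphs to Gaussian matrices.* In Assumption 3 take
$$s'=s-1,\qquad d'=d-1,\qquad N_1=\lceil s^{1-\delta/2}\rceil+1,\qquad N_2=\lceil s^{1-\delta/4}\rceil.$$
Let $\mu=c_0/\sqrt{\ln s}$ for a small constant $c_0$. Following Ma and Wu (2015), replace each edge by a draw from $N(\mu,1)$. Replace each non-edge by a draw from the normalized positive part of $2\varphi(\cdot)-\varphi(\cdot-\mu)$, obtained by rejection sampling.

The negative part has mass $O(s^{-6})$, and there are $O(s^5)$ entries. So, up to total variation $o(1)$, block $j$ becomes a $d'\times N_2$ matrix
$$Y_j=G_j\quad\text{(null)},\qquad Y_j=\Gamma\,v\,e_{i_j}^\top+G_j\quad\text{(alternative)}.$$
Here the $G_j$ are independent standard Gaussian matrices and $\Gamma=\mu\sqrt{s'}$. The vector $v$ is the normalized indicator of the planted left set, and $i_j$ is the planted vertex of block $j$.

*Step 3: generating the sample.* We adapt the dense Bernoulli rotations of Brennan and Bresler (2020). Hold out the last block, and produce $n'=\lceil n/(N_1-1)\rceil\le N_2$ observations from each of the others. For block $j$, draw $(u_i,y_i)_{i\le n'}$ from the marginal law of $(u,y)$, which does not depend on $v$. Then draw an $N_2\times n'$ matrix $A_j$ with conditionally independent entries, those of column $i$ having law $\nu_{u_i,y_i}$.

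Take $c\le b_0^2/2$. The bound $n\le s^{1-\delta}e^{c/\rho^2}$ makes the expected number of columns with $|\rho u_i|>b_0$ at most $4$ per block. With probability $1-o(1)$, no block has more than $\ln s$ such columns. The conditional mean of $A_j$ then has Frobenius norm at most $3\sqrt{N_2\ln s}$.

The centered part has independent bounded entries, and $n'\le N_2$. By the standard net bound, its operator norm is at most $C\sqrt{N_2}$ except with probability $2e^{-N_2}$. Since $\sqrt{N_2\ln s}=o(\Gamma)$, all blocks satisfy $\|A_j\|_{\rm op}\le\Gamma$ with probability $1-o(1)$.

On this event, take fresh standard Gaussian matrices $G_j'$ and set
$$X_j=Y_jA_j/\Gamma+G_j'\,(I-A_j^\top A_j/\Gamma^2)^{1/2}.$$
Under the alternative, given $A_j$ and the $(u_i,y_i)$, the matrix $X_j$ is $v\,e_{i_j}^\top A_j$ plus a standard Gaussian matrix. Given the $(u_i,y_i)$, the entries of row $i_j$ of $A_j$ are independent draws from the laws $\nu_{u_i,y_i}$. Form $x_i$ by stacking $u_i$ on column $i$ of $X_j$. Given $v$, the resulting observations are within total variation $o(1)$ of an i.i.d. sample from the model of Step 1.

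*Step 4: the test.* Suppose an estimator as in the theorem exists. Run it on $n$ of these observations, within its polynomial time limit. Reject the null if some column $Y$ of the held-out block has
$$|(\widehat\alpha_2,\dots,\widehat\alpha_d)\,Y|>\ln s.$$
Under the null, that block is independent of $\widehat\alpha$, so we reject with probability $o(1)$. Under the alternative, $|\widehat\alpha^\top v|\ge1/4$ with probability at least $2/3-o(1)$. The planted column then gives a statistic of at least $\Gamma/4-O_P(1)$, which exceeds $\ln s$. The two error probabilities sum to at most $1/3+o(1)$, contradicting Assumption 3. ∎

## References

Alquier, P. and Biau, G. (2013). Sparse single-index model. *J. Mach. Learn. Res.* 14.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.

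Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Bruna, J., Pillaud-Vivien, L. and Zweig, A. (2023). On single index models beyond Gaussian data. arXiv:2307.15804.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. *Electron. J. Stat.* 16.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

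Dudík, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* 8.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Jones-McCormick, T., Jagannath, A. and Sen, S. (2025). Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression. *J. R. Stat. Soc. B* 84.

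Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12.

Tian, Y. (2026). Multi-source transfer learning of sparse single-index models. arXiv:2606.29658.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

Yang, Z., Balasubramanian, K. and Liu, H. (2017). High-dimensional non-Gaussian single index models via thresholded score function estimation. *ICML*.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57.

Young, R. (2026). When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027.

Zarifis, N., Wang, P., Diakonikolas, I. and Diakonikolas, J. (2024). Robustly learning single-index models via alignment sharpness. arXiv:2402.17756.
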